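\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\title{\textbf{Volume and eigenvalue bounds for manifolds glued along curves}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{abstract}
We prove a sharp upper bound for the volume of metric balls in a space obtained by gluing complete Riemannian manifolds, with Ricci curvature bounded below, along curves. For fixed compact surfaces glued isometrically along a circle of length $L\to\infty$, we find the exact asymptotics of the smallest possible radius and, if there is a boundary, of the largest possible first Dirichlet eigenvalue. For two surfaces of total area $A$ they are $A/(2L)$ and $\pi^2L^2/A^2$. For the Neumann spectral gap we determine the order $L^2$ and bound the constant from both sides. In particular, two unit spheres glued along one circle can have an arbitrarily large spectral gap.
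\end{abstract}

\maketitle

\section{Introduction}

Unions of manifolds are a common model for data with singularities, and the Laplacian with Kirchhoff conditions is the natural operator on them (e.g. \cite{AK,BS}). Lu \cite{Lu} studied graph approximations of this operator, in the manner of \cite{BIK}, on spaces glued isometrically out of manifolds of bounded geometry. His gluing is intrinsic, so the same gluing locus may sit in the different pieces in unrelated ways. He observes that metric balls near the locus then have uncontrolled volume, and he replaces them by unions of balls around mirror images. His error estimate involves the size of the locus and the eigenvalue of the glued space itself.

On a closed manifold, the volumes of balls and the eigenvalues are bounded in terms of curvature and diameter. This suggests a question: \emph{if the pieces are fixed, how much can gluing along a locus of a given size enlarge the balls and raise the eigenvalues?} We consider loci which are curves. Any two closed curves of the same length are isometric, so here the gluing is completely free.

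The closest earlier results concern a curve in a single manifold. By the Hotelling--Naiman inequality \cite{Ho,Na}, the $t$-neighborhood of a curve of length $L$ in $\mathbb{R}^n$ has volume at most $\nu_{n-1}t^{n-1}L+\nu_nt^n$, where $\nu_n$ denotes the volume of the unit $n$-ball. Tilli and Zucco \cite{TZ} proved that if a plane membrane of area $A$ is clamped along its boundary and along a connected set of length $L$, then its largest possible first eigenvalue is asymptotic to $\pi^2L^2/A^2$. These results can be applied to each of two glued pieces, but this counts the locus twice. For pieces of equal area it loses a factor $2$ in the volume and a factor $4$ in the eigenvalue. On metric graphs there is no such loss, because gluing two points and clamping one point are both constraints of rank one (see \cite{BKKM}). Gluing along a curve has infinite rank, and that argument is not available.

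We show that the locus needs to be counted only once, both for volumes and for the first Dirichlet eigenvalue. We also show that the resulting bounds are asymptotically attained by gluing along a single smooth circle.

\begin{definition}
Let $N$ be a complete Riemannian manifold without boundary, possibly disconnected, with distance $d$. A \emph{seam} is a pair of $1$-Lipschitz curves $\alpha,\beta:[0,L]\to N$, and the pairs $\{\alpha(s),\beta(s)\}$ are its \emph{stitches}. Given seams $(\alpha_i,\beta_i)$, $1\leqslant i\leqslant b$, the glued space $M$ is obtained by identifying the two points of every stitch. Its pseudo-distance $d_M$ is the infimum of the lengths of paths in $N$ which may jump across finitely many stitches at no cost. Volumes are measured in $N$. For a closed set $Z\subset N$ we put
$$\mathcal{L}_Z=\sum_{i=1}^b\big|\{s:\alpha_i(s)\notin Z\textrm{ or }\beta_i(s)\notin Z\}\big|.$$
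\end{definition}

Suppose $\dim N=n\geqslant2$ and $\mathrm{Ric}\geqslant-(n-1)\kappa^2$. Set
$$\sigma(t)=\nu_{n-1}\Big(\frac{\sinh\kappa t}{\kappa}\Big)^{n-1},\qquad V(t)=n\nu_n\int_0^t\Big(\frac{\sinh\kappa r}{\kappa}\Big)^{n-1}dr.$$
For $\kappa=0$ these are $\nu_{n-1}t^{n-1}$ and $\nu_nt^n$.

\begin{theorem}\label{volume}
Let $N$ be complete with $\mathrm{Ric}\geqslant-(n-1)\kappa^2$, and let $M$ be glued from $N$ along $b$ seams. Then for every nonempty closed set $Z\subset N$ and every $t>0$,
$$\vol\{x: d_M(x,Z)<t\leqslant d(x,Z)\}\leqslant\sigma(t)\mathcal{L}_Z+bV(t).$$
In particular, if the parameter intervals of the seams have total length $\mathcal{L}$, then every open ball of radius $t$ in $M$ has volume at most $\sigma(t)\mathcal{L}+(b+1)V(t)$.
\end{theorem}

Take two copies of $\mathbb{R}^n$, let $Z$ be a point of the first, let $\beta$ be constant at this point, and let $\alpha$ lie in the second. Then Theorem \ref{volume} is the Hotelling--Naiman inequality, with equality when $\alpha$ is a unit speed segment. Thus gluing two curves obeys the same bound as collapsing one of them to a point, although a shortest path may cross the seam any number of times.

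We now turn to surfaces, where curves have codimension one and affect the Laplacian.

\begin{definition}
Fix $m\geqslant2$ compact connected Riemannian surfaces $M_1,\dots,M_m$ with smooth, possibly empty, boundaries. Let $\mathcal{G}(L)$ be the class of spaces $M$ obtained by choosing smooth unit speed embeddings $\gamma_j:\mathbb{R}/L\mathbb{Z}\to M_j-\partial M_j$ and identifying $\gamma_1(s),\dots,\gamma_m(s)$ for every $s$. With $A_j$ the area of $M_j$, put
$$A=\sum_jA_j,\qquad A_{\max}=\max_jA_j,\qquad A_*=\max\Big\{A_{\max},\frac{A}{m-1}\Big\}.$$
\end{definition}

Note that $A_*=A$ when $m=2$. The space $H^1(M)$ consists of those $u=(u_j)\in\bigoplus_jH^1(M_j)$ whose traces $u_j\circ\gamma_j$ coincide. The form $\|\nabla u\|^2$ on $H^1(M)$ has eigenvalues $0=\lambda_0(M)<\lambda_1(M)\leqslant\cdots$, where $\|\cdot\|$ is the $L^2$ norm. These are the Neumann eigenvalues of \cite[Section 4]{Lu}. If $\partial M=\bigcup_j\partial M_j$ is nonempty, $\lambda^D(M)$ denotes the lowest eigenvalue on functions vanishing on $\partial M$. The radius of $M$ is $\rad(M)=\min_p\max_xd_M(p,x)$, with paths confined to the pieces.

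\begin{theorem}\label{sharp}
For fixed surfaces $M_1,\dots,M_m$ as above and $L\to\infty$,
$$\inf_{M\in\mathcal{G}(L)}\rad(M)=(1+o(1))\frac{A_*}{2L}.$$
If at least one of the surfaces has nonempty boundary, then
$$\sup_{M\in\mathcal{G}(L)}\lambda^D(M)=(1+o(1))\frac{\pi^2L^2}{A_*^2}.$$
\end{theorem}

So, to leading order, sewing two membranes to each other along a curve can stiffen them exactly as much as clamping one membrane of the same total area along a curve of the same length. An upper bound for arbitrary systems of seams is given in Proposition \ref{polya}. For the Neumann problem we prove the following.

\begin{theorem}\label{neumann}
Fix the surfaces and an integer $k\geqslant1$, and let $\Lambda_k(L)=\sup_{M\in\mathcal{G}(L)}\lambda_k(M)$. Then
$$\frac{\pi^2}{A_*^2}\leqslant\liminf_{L\to\infty}\frac{\Lambda_k(L)}{L^2}\leqslant\limsup_{L\to\infty}\frac{\Lambda_k(L)}{L^2}\leqslant\frac{\pi^2}{A_{\max}^2}.$$
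The two sides agree if $A\leqslant(m-1)A_{\max}$. If $m=2$, then also
$$\limsup_{L\to\infty}\frac{\Lambda_1(L)}{L^2}\leqslant\frac94\cdot\frac{\pi^2}{A^2}.$$
\end{theorem}

For two unit spheres, $\Lambda_1(L)$ lies asymptotically between $L^2/64$ and $9L^2/256$. All these spaces have area $8\pi$ and are homeomorphic to four discs with a common boundary. Hence the bounds for eigenvalues of surfaces by area and topology \cite{He,YY,Ko} do not extend to glued surfaces, even with round pieces. Moreover, the graph Laplacians of \cite{Lu} with connection radius $\rho$ have eigenvalues $O(\rho^{-2})$, with a constant depending only on the pieces. On our examples they need $\rho=O(1/L)$ to recover $\lambda_1$ even up to a bounded factor.

\begin{remark}
We do not determine the Neumann constant when $A>(m-1)A_{\max}$, which includes the case $m=2$. The class $\mathcal{G}(L)$ places no bound on the curvature of the circles, and our nearly extremal circles are tightly folded.
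\end{remark}

\subsection*{Ideas of the proof}

For Theorem \ref{volume} we keep finitely many stitches and take a tree of shortest paths from $Z$. Two consecutive stitches of this tree form a quadrilateral with an arc of $\alpha$ and an arc of $\beta$. So one of the stitches can be exchanged for just one of the two arcs, which is why a seam is counted once. After the exchanges the tree no longer consists of shortest paths, but its total defect telescopes along each seam. We then estimate a union of balls by adding them one at a time along the tree, an idea familiar from Hunter's inequality \cite{Hu}. P\'olya's test function \cite{Po} turns the volume bound into eigenvalue bounds.

For the opposite bounds we place in each piece a comb of nearly parallel lines, as in \cite{TZ}. Gluing by itself does not clamp a comb. We therefore let one of the curves run back and forth over a short arc while the others advance along their combs. The common trace is then forced to be constant, and the combs behave like Dirichlet sets. One curve has to wait at each moment, which accounts for the factor $m-1$ in $A_*$.

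Section 2 contains two lemmas on balls and trees, and Theorem \ref{volume} is proved in Section 3. In Section 4 we construct the nearly extremal gluings. Theorems \ref{sharp} and \ref{neumann} are proved in Section 5.

\section{Balls and trees}

Let $N$ and $Z$ be as in Theorem \ref{volume}, and fix $t>0$. We write $B_r(x)$ for the open ball of $N$, which is empty if $r\leqslant0$. Put
$$Z_t=\{x:d(x,Z)<t\},\qquad d_Z(x,y)=\min\{d(x,y),\,d(x,Z)+d(y,Z)\}.$$

\begin{lemma}\label{move}
If $r\leqslant t$ and $0\leqslant a\leqslant d_Z(x,y)<\infty$, then
$$\vol\big(B_{r-a}(y)-(B_r(x)\cup Z_t)\big)\leqslant\sigma(t)\big(d_Z(x,y)-a\big).$$
\end{lemma}

\begin{proof}
We may assume $r>0$. Let $c$ be a unit speed minimizing geodesic from $p$ to $q$. Let $\phi$ equal $1$ on $[0,r-\eta]$, vanish on $[r,\infty)$, and be linear in between. For almost all $(s,z)$, the first variation formula gives
$$\partial_s\phi\big(d(c(s),z)\big)=\eta^{-1}1_{\{r-\eta<d(c(s),z)<r\}}\langle c'(s),\xi\rangle,$$
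where $\xi$ is the unit vector at $c(s)$ pointing to $z$. We integrate the positive part in $z$, in polar coordinates at $c(s)$. By Bishop's bound for the Jacobian and the identity $\int_{S^{n-1}}\langle c'(s),\xi\rangle_+d\xi=\nu_{n-1}$, the result is at most $\sigma(t)$. Integrating in $s$ and letting $\eta\to0$ yields
$$\vol(B_r(q)-B_r(p))\leqslant\sigma(t)d(p,q).$$
The ball $B_{r-a}(q)$ lies in the ball of radius $r$ around the point of $c$ at distance $(d(p,q)-a)_+$ from $p$. Hence
\begin{equation}\label{shrink}
\vol(B_{r-a}(q)-B_r(p))\leqslant\sigma(t)(d(p,q)-a)_+.
\end{equation}
Take $q=y$. If $d_Z(x,y)=d(x,y)$, apply (\ref{shrink}) with $p=x$. Otherwise apply it with a point $p\in Z$ nearest to $y$, for which $B_r(p)\subset Z_t$ and $d(p,y)\leqslant d_Z(x,y)$.
\end{proof}

Lemma \ref{move} allows the radius only to decrease. The next lemma arranges this along a tree. Edges $e=(u,v)$ of a rooted tree are always oriented away from the root.

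\begin{lemma}\label{monotone}
Let $U$ be a finite tree with root $o$ and edge lengths $\ell(e)\geqslant0$. Let $h\geqslant0$ be a function on its vertices with $h(o)=0$ and $h(v)-h(u)\leqslant\ell(e)$ for every edge $e=(u,v)$. Then there is a function $g\leqslant h$ such that $g(o)=0$, $0\leqslant g(v)-g(u)\leqslant\ell(e)$ for every edge, and
$$\sum_{(u,v)\in U}\big(g(v)-g(u)\big)\geqslant\sum_{(u,v)\in U}\big(h(v)-h(u)\big).$$
\end{lemma}

\begin{proof}
Let $\mu(v)$ be the minimum of $h$ over $v$ and its descendants. Define $g$ by $g(o)=0$ and
$$g(v)-g(u)=(\mu(v)-h(u))_+.$$
These increments lie in $[0,\ell(e)]$ because $\mu\leqslant h$. Along a descending path $o=v_0,\dots,v_k$ we have $\mu(v_i)\leqslant h(v_j)$ for $i\leqslant j$. So the possibly empty intervals $(h(v_{i-1}),\mu(v_i))$ are disjoint and lie in $[0,h(v_k)]$. This proves $g\leqslant h$.

Fix $\tau>0$ which is not a value of $h$. Call an edge $(u,v)$ rising if $h(u)<\tau<h(v)$, and falling if $h(v)<\tau<h(u)$. To each falling edge assign the last rising edge on the path to it from $o$. Every rising edge with $\mu(v)<\tau$ is obtained in this way. Therefore
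$$\#\{(u,v):h(u)<\tau<\mu(v)\}\geqslant\#\{\textrm{rising edges}\}-\#\{\textrm{falling edges}\}.$$
Integration over $\tau$ gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{volume}}

Choose a countable dense set of parameters on each seam. If $d_M(x,Z)<t$, then by continuity $x$ is reached from $Z$ by a path of length less than $t$ which jumps only at these parameters. By monotone convergence it suffices to fix a finite set $F$ of stitches and to bound $\vol(E-Z_t)$, where $E$ is the set of points reached by such paths with jumps in $F$.

We form a finite multigraph. Its vertices are a point $o\in Z$ and the two ends of each stitch in $F$, regarded as distinct vertices even when they coincide in $N$. Any two vertices with $d_Z(u,v)<\infty$ are joined by an \emph{ordinary} edge of length $\ell(e)=d_Z(u,v)$. In addition, each stitch is an edge of length $0$. We keep only the component of $o$, and let $h$ be the graph distance from $o$. Considering the last jump of a path, we see that
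\begin{equation}\label{cover}
E\subset Z_t\cup\bigcup_vB_{t-h(v)}(v).
\end{equation}

For a spanning tree $U$ rooted at $o$, define its defect by
$$D(U)=\sum_{e=(u,v)\in U}\big(\ell(e)+h(u)-h(v)\big).$$
Every vertex other than $o$ is the head of exactly one edge, and $h(o)=0$. Hence
\begin{equation}\label{symmetric}
D(U)=\sum_{e=(u,v)\in U}\big(\ell(e)+h(u)+h(v)\big)-2\sum_vh(v).
\end{equation}
This expression does not involve the orientation of the edges.

\begin{lemma}\label{exchange}
There is a spanning tree $U$ which contains at most $b$ stitches and satisfies $D(U)\leqslant\mathcal{L}_Z$.
\end{lemma}

\begin{proof}
Start with a tree of shortest paths from $o$, whose defect is $0$. We treat the seams one after another. Let $f_1,\dots,f_k$ be the stitches of a seam $(\alpha,\beta)$ which belong to the tree, in their order along the seam, with parameters $s_1,\dots,s_k$. If $k\leqslant1$ we do nothing. Otherwise let $h_j$ be the common value of $h$ at the two ends of $f_j$. Reversing the order if necessary, assume $h_1\leqslant h_k$.

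Let $l_j$ be the measure of the set of $s$ between $s_{j-1}$ and $s_j$ for which $\alpha(s)\notin Z$ or $\beta(s)\notin Z$. Then
$$d_Z(\alpha(s_{j-1}),\alpha(s_j))\leqslant l_j.$$
This is clear if this arc of $\alpha$ misses $Z$, and otherwise it follows by considering its first and last points in $Z$. The same bound holds for $\beta$.

For $j=k,k-1,\dots,2$, delete $f_j$ from the current tree. The two resulting components are joined by the path
$$\alpha(s_j),\quad\alpha(s_{j-1}),\quad\beta(s_{j-1}),\quad\beta(s_j).$$
Its middle edge $f_{j-1}$ is still in the tree. So one of its two ordinary edges joins the components, and we insert that edge. By (\ref{symmetric}), the defect increases by at most
$$(l_j+h_{j-1}+h_j)-2h_j=l_j+h_{j-1}-h_j.$$
The total increase is at most $\sum_jl_j+h_1-h_k\leqslant\sum_jl_j$. Only the stitch $f_1$ of this seam remains, and the stitches of the other seams are unaffected. Summing over the seams proves the lemma.
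\end{proof}

\begin{proof}[Proof of Theorem \ref{volume}]
Take $U$ from Lemma \ref{exchange}. Since $h$ is a distance function on the whole graph, Lemma \ref{monotone} applies and gives a function $g$ with $0\leqslant g\leqslant h$. By (\ref{cover}), $E$ is covered by $Z_t$ and the balls $B_{t-g(v)}(v)$.

Add these balls to $Z_t$ one at a time, parents before children. The ball at $o$ adds nothing. The ball at the head of a stitch adds at most $V(t)$, by Bishop's inequality. By Lemma \ref{move}, the ball at the head of an ordinary edge $e=(u,v)$ adds at most $\sigma(t)(\ell(e)+g(u)-g(v))$. The last expression vanishes on stitches, so
\begin{align*}
\vol(E-Z_t)&\leqslant bV(t)+\sigma(t)\sum_{e=(u,v)\in U}\big(\ell(e)+g(u)-g(v)\big)\\
&\leqslant bV(t)+\sigma(t)D(U)\leqslant bV(t)+\sigma(t)\mathcal{L}_Z.
\end{align*}
For the assertion on balls, let $Z$ be a point and use $\vol(Z_t)\leqslant V(t)$.
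\end{proof}

\section{Surfaces glued along a circle}

In this section we construct gluings whose Sobolev functions are nearly constant on a fine comb in every piece. We write $|\Omega|$ for the area of a set $\Omega$.

We use the following continuity of traces. Let $\Sigma$ be a compact surface, let $u^i\to u$ weakly in $H^1(\Sigma)$, and let $c^i:J\to\Sigma$ converge in $C^1$ to an embedding $c$ of a compact interval. Then
\begin{equation}\label{trace}
u^i\circ c^i\to u\circ c\quad\textrm{in }L^2(J).
\end{equation}
Indeed, the trace inequality $\|v\circ c^i\|_{L^2(J)}^2\leqslant C\|v\|\,\|v\|_{H^1}$ holds uniformly for large $i$. Apply it to $u^i-u$, which tends to $0$ in $L^2$, and to the difference between $u$ and a smooth approximation.

Call a compact arc $K\subset\Sigma$ \emph{closable} if it is obtained from a smooth simple closed curve in the interior of $\Sigma$ by deleting an open arc of length less than $1$.

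\begin{lemma}\label{comb}
Let $\Sigma$ be a compact connected surface and $\eta\in(0,1)$. For all sufficiently large $l$, there is a finite graph $G\subset\Sigma$ with smooth edges, containing $\partial\Sigma$, with the following properties.\\
$(1)$ If $u\in H^1(\Sigma)$ vanishes on $G$, then $\|\nabla u\|\geqslant(1-\eta)\pi l|\Sigma|^{-1}\|u\|$.\\
$(2)$ Every point of $\Sigma$ is within distance $(1+\eta)|\Sigma|/(2l)$ of $G$.\\
$(3)$ There are closable arcs $K^i$ with lengths in $[1,l]$ such that every compact subarc of an open edge of $G$ is a $C^1$ limit of subarcs of $K^i$.
\end{lemma}

\begin{proof}
Fix $q>1$ with $q^{-7}\geqslant1-\eta$ and $q^5\leqslant1+\eta$. Subdivide a smooth triangulation of $\Sigma$ so finely that every triangle has a $q$-bi-Lipschitz diffeomorphism onto a Euclidean triangle. Let $C$ be the length of the $1$-skeleton, and put $\delta=q^4|\Sigma|/l$. In each Euclidean triangle draw the chords parallel to one side at distances $\delta,2\delta,\dots$ from it. Their total length is at most the area of that triangle divided by $\delta$. Let $G$ be the union of the skeleton and the preimages of the chords. Its length is at most $q^3|\Sigma|/\delta+C=l/q+C$, and tends to infinity with $l$.

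In a Euclidean triangle, the lines perpendicular to the chords are cut into segments of length at most $\delta$ with both ends on the image of $G$. So every point of $\Sigma$ is within $q\delta/2$ of $G$, which gives (2). Wirtinger's inequality on these segments gives $\|\nabla u\|\geqslant q^{-3}\pi\delta^{-1}\|u\|$ when $u$ vanishes on $G$, which gives (1).

All vertices of $G$ lie on the connected skeleton. Pair the vertices of odd degree, join each pair by a path in the skeleton, and double the edges which are used an odd number of times. The resulting multigraph is connected, has even degrees, and has length at most $l/q+2C<l$.

We recall the standard argument that such a graph has an Euler tour without crossings. At each vertex choose a non-crossing pairing of the half-edges, in such a way that the number of resulting closed walks is minimal. If there were several walks, then two cyclically adjacent half-edges at some vertex would belong to different walks. Pairing these two with each other, and their former partners with each other, would merge the walks and create no crossing.

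Now take small neighborhoods of the vertices. Outside them, push the edges slightly so that they are disjoint and miss $\partial\Sigma$. Inside them, join the ends by short disjoint arcs according to the pairing. This produces a smooth simple closed curve, from which we delete a short arc near one vertex. Letting the neighborhoods and the displacements shrink gives (3).
\end{proof}

The next lemma is the mechanism which replaces clamping.

\begin{lemma}\label{lock}
Let $\theta_1,\dots,\theta_m\geqslant0$ have sum $1$. Let $K_j\subset M_j$ be closable arcs with lengths $l_j$ satisfying $1\leqslant l_j\leqslant(1-\theta_j)(L-5)$. Then there is a sequence $M^i\in\mathcal{G}(L)$ with the following property. If $u^i\in H^1(M^i)$ converge weakly in $\bigoplus_jH^1(M_j)$ along a subsequence, then the limit equals one and the same constant on $K_1,\dots,K_m$.
\end{lemma}

\begin{proof}
Let $c_j:[0,l_j]\to K_j$ have unit speed. Put $s_0=1+\sqrt2$ and $L'=s_0+L-5<L-2$. We first define continuous piecewise linear functions $p_j:[0,L']\to[0,l_j]$ with slopes $\pm1$. On $[0,s_0]$ let
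$$p_1(s)=\dist(s,\mathbb{Z}),\qquad p_j(s)=\dist(s,\sqrt2\,\mathbb{Z})\quad(j\geqslant2).$$
Note that $p_j(s_0)>0$ for all $j$. We say that a function \emph{waits} at a value $x>0$ during an interval if it makes finitely many trips from $x$ downwards and back, staying in $[0,x]$. This is possible on an interval of any length. Divide $[s_0,L']$ into $m$ consecutive stages, the $a$-th of length $\theta_a(L-5)$. During stage $a$ the function $p_a$ waits. Every other $p_j$ increases until the stage ends or it reaches $l_j$, and in the latter case it waits for the rest of the stage. The assumption on $l_j$ gives $p_j(L')=l_j$.

Suppose $f_j\in L^2(0,l_j)$, and suppose $f=f_j\circ p_j$ is independent of $j$ almost everywhere. We claim that all $f_j$ equal the same constant. On $[0,s_0]$ the function $f$ has the periods $1$ and $\sqrt2$. As in the theorem of Fine and Wilf \cite{FW}, this forces it to be constant there. Indeed, $f$ is invariant under the map which sends $s<\sqrt2$ to $s+1$ and $s>\sqrt2$ to $s-\sqrt2$. This map is an irrational rotation of $\mathbb{R}/s_0\mathbb{Z}$, hence ergodic. Call the constant $z$.

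At the time $s=s_0$ we therefore have $f_j=z$ on $[0,p_j(s)]$ for all $j$. If this holds at the start of stage $a$, then $f=f_a\circ p_a=z$ throughout that stage, and so it also holds at the end. The claim follows by induction.

It remains to realize the $p_j$ by embedded circles. Smooth $p_j$ within distance $1/i$ of its corners to a $1$-Lipschitz function $p_j^i$ with values in $[0,l_j]$. In Fermi coordinates $(x,y)$ along a slight prolongation of $K_j$, consider the arc
$$s\mapsto\big(p_j^i(s),\,s/i\big),\qquad 0\leqslant s\leqslant L'.$$
For large $i$ it is smooth and embedded, since its second coordinate increases. Its speed is bounded, and tends to $1$ locally uniformly away from the corners. Hence its length tends to $L'$, and its arclength parametrization converges to $c_j\circ p_j$ in $C^1$ on every compact subinterval of $(0,L')$ without corners.

The arc lies in the strip $0\leqslant x\leqslant l_j$ and joins $(0,0)$ to $(l_j,L'/i)$. Since $K_j$ is closable, we can complete it to a smooth simple closed curve by an arc of length less than $2$. By adding oscillations to this closing arc inside a small disc, we make the total length exactly $L$. Let $\gamma_j^i$ be the unit speed parametrization starting at $(0,0)$, and let $M^i$ be the resulting space.

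If $u$ is a weak limit as in the statement, then (\ref{trace}) shows that $u_j\circ c_j\circ p_j$ is independent of $j$ almost everywhere. The claim applied to $f_j=u_j\circ c_j$ finishes the proof.
\end{proof}

\begin{proposition}\label{construction}
Let $\eta\in(0,1)$, let $L$ be sufficiently large, and let $G_j\subset M_j$ be given by Lemma \ref{comb} with $l=(L-5)A_j/A_*$. Then there is a sequence $M^i\in\mathcal{G}(L)$ such that every weak subsequential limit of functions $u^i\in H^1(M^i)$ equals one and the same constant on $G_1,\dots,G_m$.
\end{proposition}

\begin{proof}
The numbers $1-A_j/A_*$ are nonnegative, and their sum is $m-A/A_*\geqslant1$. So there are $\theta_j\geqslant0$ with sum $1$ and $1-\theta_j\geqslant A_j/A_*$. Thus Lemma \ref{lock} applies, for each $i$, to the arcs $K_1^i,\dots,K_m^i$ of Lemma \ref{comb}(3).

Let $\mathcal{B}$ be the closed unit ball of $\bigoplus_jH^1(M_j)$ with the $L^2$ distance. It is a compact metric space, in which convergence is weak $H^1$ convergence. Let $\mathcal{B}^i\subset\mathcal{B}$ consist of the functions which equal a single constant on $\bigcup_jK_j^i$. By Lemma \ref{lock} and compactness, there is $M^i\in\mathcal{G}(L)$ such that $\mathcal{B}\cap H^1(M^i)$ lies in the $1/i$-neighborhood of $\mathcal{B}^i$. After scaling, any weak limit as in the statement is therefore a subsequential limit of elements of $\mathcal{B}^i$. By (\ref{trace}) and Lemma \ref{comb}(3), the corresponding constants converge, and the limit function takes the limiting value on every edge of every $G_j$.
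\end{proof}

\section{Proof of Theorems \ref{sharp} and \ref{neumann}}

\subsection*{Lower bounds for the eigenvalues}

\begin{lemma}\label{lower}
Let $M^i$ be as in Proposition \ref{construction}, and put $\omega=(1-\eta)\pi(L-5)/A_*$. Then
$$\liminf_{i\to\infty}\lambda_1(M^i)\geqslant\omega^2,\qquad\liminf_{i\to\infty}\rad(M^i)\leqslant\frac{(1+\eta)A_*}{2(L-5)}.$$
If some piece has nonempty boundary, then also $\liminf_{i\to\infty}\lambda^D(M^i)\geqslant\omega^2$.
\end{lemma}

\begin{proof}
Write $G=\bigcup_jG_j$. By Lemma \ref{comb}(1), $\|\nabla u\|\geqslant\omega\|u\|$ whenever $u$ vanishes on $G$.

Suppose $\lambda_1(M^i)\to\lambda<\infty$ along a subsequence. Normalized eigenfunctions have a weak limit point $u$ with $\|u\|=1$, mean value $0$ and $\|\nabla u\|^2\leqslant\lambda$. It equals a constant $z$ on $G$, so
$$\lambda\geqslant\|\nabla(u-z)\|^2\geqslant\omega^2\|u-z\|^2\geqslant\omega^2.$$
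For the Dirichlet problem the limit vanishes on the nonempty boundary, which is contained in $G$. Hence $z=0$, and the same bound follows.

Finally, fix $p\in G_1$. The functions $d_{M^i}(p,\cdot)\in H^1(M^i)$ are uniformly bounded and $1$-Lipschitz on each piece. A subsequence converges uniformly and weakly in $H^1$. The limit is constant on $G$ and vanishes at $p$, so by Lemma \ref{comb}(2) it is at most $(1+\eta)A_*/(2(L-5))$ everywhere.
\end{proof}

\subsection*{Upper bounds for the eigenvalues}

Extend each $M_j$ to a closed Riemannian surface $N_j$, and let $N$ be their disjoint union. Theorem \ref{volume} applies to $N$, with $V(t)\leqslant Ct^2$ and $\sigma(t)\leqslant2t(1+Ct^2)$ for $t\leqslant1$.

\begin{proposition}\label{polya}
Let $\Omega\subsetneq N$ be a nonempty open set whose boundary lies in finitely many smooth compact arcs, and let $Z=N-\Omega$. For any $b$ seams in $N$, there is a nonzero Lipschitz function $u$ which vanishes on $Z$, takes equal values at the two ends of every stitch, and satisfies
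$$\frac{\|\nabla u\|}{\|u\|}\leqslant\frac{\pi\mathcal{L}_Z}{|\Omega|}+C(N,\Omega)\sqrt{b+1}.$$
\end{proposition}

\begin{proof}
Put $\psi=d_M(\cdot,Z)$ and $a(t)=|\{x\in\Omega:\psi(x)<t\}|$. Since $|Z_t\cap\Omega|\leqslant Ct$, Theorem \ref{volume} gives
$$a(t)\leqslant Ct+Cbt^2+2\mathcal{L}_Zt(1+Ct^2),\qquad0<t\leqslant1.$$
Define $T$ by $1/T=2\mathcal{L}_Z/|\Omega|+C'\sqrt{b+1}$, where $C'\geqslant1$. Then $T\leqslant1$, $bT\leqslant\sqrt b$ and $2\mathcal{L}_ZT^2\leqslant|\Omega|$. So if $C'=C'(N,\Omega)$ is large enough, then
\begin{equation}\label{linear}
\frac{a(t)}{t}\leqslant2\mathcal{L}_Z+C(1+\sqrt b+|\Omega|)\leqslant\frac{|\Omega|}{T},\qquad0<t\leqslant T.
\end{equation}
Let $\omega=\pi/(2T)$ and $u=\sin(\omega\min\{\psi,T\})$. This function vanishes on $Z$, respects the stitches, and is positive almost everywhere on $\Omega$ by (\ref{linear}). As $\min\{\psi,T\}$ is $1$-Lipschitz, we have almost everywhere
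$$\omega^{-2}|\nabla u|^2-u^2\leqslant\cos(2\omega\min\{\psi,T\})=-1+\int_0^T2\omega\sin(2\omega t)1_{\{\psi<t\}}\,dt.$$
The weight $\sin(2\omega t)$ is nonnegative, and $\int_0^T2\omega t\sin(2\omega t)\,dt=T$. Integrating over $\Omega$ and using (\ref{linear}), we obtain $\|\nabla u\|\leqslant\omega\|u\|$.
\end{proof}

A space $M\in\mathcal{G}(L)$ is described by the $m-1$ seams $(\gamma_1,\gamma_j)$, $j\geqslant2$, of total length $(m-1)L$. In the next lemma, $o(1)$ refers to $L\to\infty$ and is uniform over $\mathcal{G}(L)$.

\begin{lemma}\label{upper}
For fixed $k$ and all $M\in\mathcal{G}(L)$, the following hold.\\
$(1)$ $\lambda_k(M)\leqslant(1+o(1))\pi^2L^2/A_{\max}^2$.\\
$(2)$ If $\partial M\neq\emptyset$, then $\lambda^D(M)\leqslant(1+o(1))\pi^2L^2/A_*^2$.\\
$(3)$ If $m=2$, then $\lambda_1(M)\leqslant(\frac94+o(1))\pi^2L^2/A^2$.
\end{lemma}

\begin{proof}
(1) Let $A_j=A_{\max}$, fix $\eta>0$, and triangulate $M_j$. The open triangles $Q$ in which $\gamma_j$ has length greater than $(1+\eta)L|Q|/A_j$ have total area at most $A_j/(1+\eta)$. If the triangulation is fine enough, depending only on $M_j,\eta,k$, then at least $k+1$ other triangles remain. For each of them apply Proposition \ref{polya} with $\Omega=Q$ and with the single seam formed by $\gamma_j$ and a constant curve in $Z$. We obtain $k+1$ functions which vanish on $\gamma_j$ and outside disjoint open triangles. They belong to $H^1(M)$, vanish on $\partial M$, and satisfy
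$$\|\nabla u\|/\|u\|\leqslant(1+\eta)\pi L/A_{\max}+C,$$
with $C$ independent of $L$ and $M$. The min-max principle gives (1).

(2) The same functions give the bound with $A_{\max}$ in place of $A_*$. Next apply Proposition \ref{polya} to the union of the interiors of the pieces and to the seams $(\gamma_1,\gamma_j)$. This gives $\sqrt{\lambda^D(M)}\leqslant\pi(m-1)L/A+C$. The two bounds together prove (2).

(3) Fix a small $\eta>0$, and triangulate both pieces by triangles of area at most $\eta^2$. For an open triangle $Q\subset M_j$, let $w_Q$ be the length of $\gamma_j$ in $Q$ divided by $L$. Since $\sum_Qw_Q\leqslant2$, the triangles with $w_Q>\eta$ have total area at most $2\eta$. Discard them, and put each remaining triangle into $\Omega_+$ or $\Omega_-$, independently and with equal probabilities.

Let $X_\pm=\mathcal{L}_{N-\Omega_\pm}/L$ for the seam $(\gamma_1,\gamma_2)$. A given stitch meets $\Omega_\pm$ with probability at most $3/4$, so $X_\pm$ has mean at most $3/4$. Reassigning $Q$ changes $X_\pm$ by at most $w_Q$. By the Efron--Stein inequality, the variance of $X_\pm$ is at most $\sum w_Q^2\leqslant2\eta$, where the sum is over the remaining triangles. The area $|\Omega_\pm|$ has mean at least $A/2-\eta$ and variance at most $\eta^2A$. For small $\eta$, Chebyshev's inequality provides an outcome with
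$$X_\pm\leqslant\tfrac34+\eta^{1/3},\qquad|\Omega_\pm|\geqslant\tfrac A2-\eta^{1/3}$$
for both signs. Only finitely many sets $\Omega_\pm$ can occur, so the constant in Proposition \ref{polya} is uniform. The two resulting functions vanish outside disjoint sets, and hence
$$\sqrt{\lambda_1(M)}\leqslant\pi L\,\frac{3/4+\eta^{1/3}}{A/2-\eta^{1/3}}+C.$$
Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{sharp} and \ref{neumann}]
All assertions on eigenvalues follow from Lemmas \ref{lower} and \ref{upper}, because $\eta$ is arbitrary and $\lambda_k\geqslant\lambda_1$. Lemma \ref{lower} also gives the upper bound for the smallest radius.

Suppose that $M\in\mathcal{G}(L)$ is covered by the open ball of radius $t$ around $p$. Passing from the pieces to $N$ does not increase distances. Theorem \ref{volume} therefore gives
$$A\leqslant(m-1)L\sigma(t)+mV(t).$$
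Moreover, every point of $M_j$ is at distance less than $t$ in $N$ from $p$ or from $\gamma_j$. Apply Theorem \ref{volume} to the seam formed by $\gamma_j$ and the constant curve at $\gamma_j(0)$, and add the ball around $p$. This gives
$$A_j\leqslant L\sigma(t)+3V(t).$$
Hence $A_*\leqslant2Lt(1+Ct^2)+Ct^2$ if $t\leqslant1$. It follows that $t\geqslant(1-o(1))A_*/(2L)$, which completes the proof.
\end{proof}

\end{document}
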